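\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage{algorithmic}
\usepackage{algorithm}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\xb}{\bar{\mathbf{x}}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{A Sharp Step-Size Threshold for Distributed Stochastic Nonsmooth Nonconvex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Outside the weakly convex case, the convergence theory of the decentralized stochastic subgradient method relies on a Sard condition on the critical values. We remove this condition for objectives composed, in any order, of definable locally Lipschitz maps and arbitrary maps with smoothness of order $r>1$. For noise with a bounded moment of order $q>1$ and nonsummable step sizes $O(\nu^{-a})$, bounded iterates almost surely reach consensus, their values converge, and all their limit points are stationary, provided that
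\[
a>(1-a)\Big(\frac{r}{2r-2}+\frac1{q-1}\Big).
\]
We show that this threshold is sharp for every $r$ and $q$. We also obtain almost sure stationarity rates whose exponents do not depend on the dimension.
\end{abstract}

\section{Introduction}
This paper concerns the problem
\begin{equation}\label{eq:P}
\min_{\bt\in\R^m}\,F(\bt):=\frac1n\sum_{i=1}^n f_i(\bt),
\end{equation}
whose terms are held by $n$ different agents. Each $f_i$ is locally Lipschitz, and may be nonconvex, nonsmooth and not Clarke regular. An agent can sample noisy subgradients of its own term and average its estimate with those of its neighbors in a fixed graph.

Training a nonsmooth model on data stored at several sites leads to this setting. In such applications the noise may have few moments and slowly decaying steps are preferred. We determine how slowly the steps may decay, as a function of the noise and of the regularity of the smooth parts of the model.

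\subsection{Related works}
Kungurtsev~\cite{kung}, extending the smooth analysis of~\cite{bianchi}, studied the decentralized stochastic subgradient method for maxima of functions with Lipschitz gradients, under bounded noise and square-summable steps. His main theorem states that the values converge and that limit points are stationary. It follows the differential inclusion approach of~\cite{bhs,ddkl}, which needs the \emph{Sard condition}: the set of critical values has empty interior. Lipschitz gradients alone do not imply this condition, by examples of Whitney's type~\cite{whitney}. Regular objectives were also treated in~\cite{swenson}. The most general results we know are those of Zhang, Xiao and Liu~\cite{zxl,zxl2}, who use conservative fields~\cite{bp} to dispense with regularity but retain the Sard condition. The single-agent analysis of piecewise smooth functions in~\cite{traore} also passes through it.

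For weakly convex functions the Moreau envelope offers another route~\cite{dd,cgs}. For general path-differentiable functions, criticality is known for the so-called essential limit points~\cite{bprz}, and the values may oscillate~\cite{rz}.

Quantitative results are of two kinds. Lai and Song~\cite{ls} and Chzhen and Schechtman~\cite{cs} analyze the noiseless single-agent method on functions definable in polynomially bounded structures. The rate exponent in~\cite{cs} deteriorates with the number of dimensions present in a stratification. Specially designed randomized methods find $(\delta,\varepsilon)$-Goldstein points of arbitrary Lipschitz functions with $O(\delta^{-1}\varepsilon^{-3})$ samples, on one machine~\cite{cmo} and over networks~\cite{wan}.

\subsection{Contributions}
Define $a^*=a^*(r,q)\in(0,1)$ by
\begin{equation}\label{eq:astar}
\frac{a^*}{1-a^*}=\frac{r}{2r-2}+\frac1{q-1},\qquad 1<r<\infty,\quad 1<q\le\infty .
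\end{equation}
Theorem~\ref{th:main} proves convergence of the method of~\cite{kung} for steps $O(\nu^{-a})$ with $a>a^*$. It needs no Sard condition, Clarke regularity or weak convexity, and allows noise of infinite variance. The steps need not be square summable: $\nu^{-1/2}$ is admissible when $r=3$ and $q>5$, for example. The theorem also gives a rate. For bounded noise, the unmodified method is $(\delta,\varepsilon)$-stationary, in the sense of Section~\ref{sec:model}, at most iterations $\nu$, with $\nu=(\delta^{-1}\varepsilon^{-3})^{1+o(1)}$. Theorem~\ref{th:sharp} shows that convergence can fail for every $a<a^*$.

The main new tool is Theorem~\ref{th:energy}, an energy inequality for nonsmooth dynamics whose error does not accumulate over polynomially long horizons. Several ingredients are borrowed. Taylor approximation on small balls followed by semialgebraic geometry is Yomdin's idea~\cite{yomdin}. Exit times from small balls were used for smooth stochastic gradient descent in~\cite{flz}. Following a trajectory through nested neighborhoods of strata comes from~\cite{ls,cs}. The counterexample combines a Whitney arc with the flashing ratchet of statistical physics~\cite{ap}.

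\section{Assumptions and Preliminaries}

\subsection{System model}\label{sec:model}
Agent $i$ holds the estimate $\bx^\nu_{(i)}$ at iteration $\nu\ge1$. Omitting the subscript denotes the stack over all agents. The weights $\mathbf W=(w_{ij})$ vanish for distinct agents that are not neighbors.

\begin{assumption}\label{as:net}
$\mathbf W$ is doubly stochastic and $\|\mathbf W-\frac1n\mathbf 1\mathbf 1^T\|\le\beta$ for some $\beta\in(0,1)$.
\end{assumption}

We write $\partial$ for the Clarke subdifferential~\cite{clarke}.

\begin{assumption}\label{as:noise}
The oracle returns $\mathbf y^\nu_{(i)}=g^\nu_{(i)}+\xi^\nu_{(i)}$ with $g^\nu_{(i)}\in\partial f_i(\bx^\nu_{(i)})$. For some filtration, $\bx^\nu$ and $g^\nu$ are $\mathcal F^\nu$-measurable, $\xi^\nu$ is $\mathcal F^{\nu+1}$-measurable, and
\[
\E[\xi^\nu\mid\mathcal F^\nu]=0,\qquad \E[\|\xi^\nu\|^q\mid\mathcal F^\nu]\le R
\]
for constants $q>1$ and $R$. The case $q=\infty$ means $\|\xi^\nu\|\le R$.
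\end{assumption}

\emph{Definable} refers to one fixed o-minimal expansion of the real field~\cite{vdd}. A map is of class $\mathcal C^r$ if its derivatives of order $k=\lceil r\rceil-1$ exist and are locally H\"older with exponent $r-k$. Thus $\mathcal C^2$ means a locally Lipschitz first derivative.

\begin{assumption}\label{as:f}
For some $r>1$, each $f_i$ is a finite composition of maps between Euclidean spaces, called layers. Each layer is either definable and locally Lipschitz, or of class $\mathcal C^r$.
\end{assumption}

A point $\bt$ is \emph{stationary} if $0\in\frac1n\sum_i\partial f_i(\bt)$. This is the notion of~\cite{zxl} for a Clarke oracle. When the $f_i$ are regular, as in~\cite{kung}, it is equivalent to $0\in\partial F(\bt)$. Let $\partial_\delta f(\bt)$ be the convex hull of all subgradients at points within $\delta$ of $\bt$. We call $\bt$ \emph{$(\delta,\varepsilon)$-stationary} if $\frac1n\sum_i\partial_\delta f_i(\bt)$ contains a vector of norm at most $\varepsilon$. For $n=1$ this is Goldstein stationarity. For $n>1$ it is weaker than Goldstein stationarity of $F$.

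\subsection{Some Examples}
A finite maximum of functions with Lipschitz gradients satisfies Assumption~\ref{as:f} with $r=2$. Since a layer can carry extra coordinates along unchanged, the class is closed under sums, products, maxima and minima. It contains neural networks that mix rectifiers and pooling with arbitrary $\mathcal C^r$ activations and losses. It also contains robust fits $\|c(\bt)-\mathbf z\|_1$, where $c$ is a $\mathcal C^r$ map given by a simulation or an expectation. Such functions need not be definable and need not satisfy the Sard condition.

\section{Preliminaries and Algorithm}
The method is stated as Algorithm~\ref{alg}.

\begin{algorithm}[h]
\caption{Decentralized stochastic subgradient method}\label{alg}
\begin{algorithmic}
\STATE Choose $\bx^1_{(1)},\dots,\bx^1_{(n)}\in\R^m$.
\FOR{$\nu=1,2,\dots$}
\STATE Each agent $i$ samples $\mathbf y^\nu_{(i)}$ and sets
$\bx^{\nu+1}_{(i)}=\sum_j w_{ij}\big(\bx^\nu_{(j)}-\gamma^\nu\mathbf y^\nu_{(j)}\big)$.
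\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{assumption}\label{as:step}
The steps are deterministic and positive, $\sum_\nu\gamma^\nu=\infty$, and $\gamma^\nu=O(\nu^{-a})$ with $a^*(r,q)<a\le1$.
\end{assumption}

The argument has four parts.
\begin{enumerate}
\item We truncate the noise and bound the disagreement between agents.
\item On a small ball, we enclose all subgradients in a definable set that nearly satisfies a chain rule, and show that averaging preserves this property.
\item We prove an energy inequality for perturbed trajectories in any such set, and apply it to the mean iterate.
\item We sum the resulting inequality over dyadic blocks of iterations.
\end{enumerate}

We need some terminology. Objects below depend on an index $N\to\infty$, usually suppressed, and $O(\cdot)$, $o(\cdot)$ and $C$ refer to this index. A sequence of sets is \emph{tame} if its members are fibers of one definable set. A sequence of maps is tame if its graphs are. For instance, any sequence of polynomials of bounded degree is tame. We use the following standard facts~\cite[Ch.~3, 4, 6, 7]{vdd}.
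\begin{itemize}
\item A fixed first-order formula applied to tame sets and arbitrary real parameters defines a tame set. Witnesses of existential quantifiers can be chosen as tame maps.
\item Tame sets split into $O(1)$ tame $C^1$ cells, compatibly with finitely many other tame sets. Also $\dim(\overline S\setminus S)<\dim S$ for nonempty definable $S$.
\item A tame $\phi:(0,1)\to\R$ is $C^1$ and monotone on each of $O(1)$ intervals covering all but finitely many points. Hence
\begin{equation}\label{eq:var}
\textstyle\int_0^1|\phi'|=O(\sup|\phi|).
\end{equation}
\end{itemize}

We say that a tame set $\Lambda\subset\R^m\times\R\times\R^m$ has \emph{defect $O(\zeta)$} if, along any subsequence of indices, every tame curve $(x,u,g):(0,1)\to\Lambda$ satisfies
\[
\textstyle\int_0^1|u'-g\cdot x'|=O(\zeta).
\]
The curve need not be continuous, and the constant may depend on the sequence of curves. The three components stand for a point, a value and a subgradient.

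Time intervals are compact and have positive length. For $I=[s,t]$ we write $|I|=t-s$, $\Delta_Ix=x(t)-x(s)$ and $g_I=|I|^{-1}\int_Ig$.

\section{Convergence Analysis}
The mean iterate $\xb^\nu=\frac1n\sum_i\bx^\nu_{(i)}$ satisfies $\xb^{\nu+1}=\xb^\nu-\frac{\gamma^\nu}n\sum_i\mathbf y^\nu_{(i)}$. Besides Assumptions~\ref{as:net}--\ref{as:step}, this section uses the following.

\begin{assumption}\label{as:bound}
At least one of the following holds.
(a) The iterates are almost surely bounded.
(b) $F$ is bounded below, all layers are globally Lipschitz, and the H\"older conditions on the $\mathcal C^r$ layers are global.
\end{assumption}

In both cases the Lipschitz and H\"older constants met along a run are uniformly bounded. Constants may depend on the run. We take $q<\infty$, since bounded noise satisfies the assumptions for all large finite $q$. As $a>a^*$, we can fix $b$ with
\begin{equation}\label{eq:b}
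\frac{(1-a)r}{2r-2}<b<a-\frac{1-a}{q-1}.
\end{equation}
Put $t_\nu=\sum_{k<\nu}\gamma^k$ and call $[t_\nu,t_{\nu+1}]$ step $\nu$. Let $\xb(t)$ be the piecewise linear path with $\xb(t_\nu)=\xb^\nu$, and let $\bar g(t)=\frac1n\sum_ig^\nu_{(i)}$ during step $\nu$. For $N$ a power of two, set
\[
B_N=[t_N,t_{2N}],\qquad \eta=N^{-b}.
\]
Note that $|B_N|=O(N^{1-a})$.

\subsection{Consensus}
\begin{lemma}\label{lem:cons}
There are $\sigma_0>0$ and random numbers $e^\nu\ge0$ with the following property. Let $e(I)$ be the sum of $e^\nu$ over the steps meeting the interior of $I$. Almost surely, for every $\sigma>0$ and all large $N$,
\begin{align}
e(B_N)&\le N^{-\sigma_0},\label{eq:e}\\
\|\bx^\nu_{(i)}-\xb(t)\|&=O(\eta+e^\nu)&&\text{for }t\in[t_\nu,t_{\nu+1}]\subset B_N,\label{eq:cons}\\
\big\|\Delta_I\xb+|I|\bar g_I\big\|&\le N^\sigma\big(\eta+\sqrt{\eta|I|}\big)+e(I)&&\text{for }I\subset B_N.\label{eq:noise}
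\end{align}
\end{lemma}
\begin{proof}
Let $\tilde\xi^\nu$ be $\xi^\nu\mathbf 1\{\|\xi^\nu\|\le\nu^{a-b}\}$ minus its conditional mean, and let $\hat\xi^\nu=\xi^\nu-\tilde\xi^\nu$. Then $\E\|\hat\xi^\nu\|\le2R\nu^{-(a-b)(q-1)}$. Define
\[
e^\nu=\sum_{k\le\nu}\beta^{\nu-k}\gamma^k\|\hat\xi^k\|.
\]
We get $\E\,e(B_N)=O(N^{1-a-(a-b)(q-1)})$, and the exponent is negative by~\eqref{eq:b}. Markov's inequality and the Borel--Cantelli lemma along powers of two give~\eqref{eq:e}.

The disagreement $d^\nu=\|\bx^\nu-\mathbf 1\otimes\xb^\nu\|$ satisfies $d^{\nu+1}\le\beta(d^\nu+\gamma^\nu\|\mathbf y^\nu\|)$, and $\gamma^\nu\|\mathbf y^\nu\|\le C\nu^{-b}+\gamma^\nu\|\hat\xi^\nu\|$. So both $d^\nu$ and $\|\xb^{\nu+1}-\xb^\nu\|$ are $O(\nu^{-b}+e^\nu)$, which gives~\eqref{eq:cons}.

For $N\le\nu<2N$, the martingale differences $\gamma^\nu\tilde\xi^\nu$ have norm $O(\eta)$ and conditional variance $O((\gamma^\nu)^2\nu^{a-b})=O(\eta\gamma^\nu)$. Freedman's inequality~\cite{freedman} says that a scalar martingale sum with increments bounded by $M$ and total conditional variance at most $V$ exceeds $z$ with probability at most $\exp(-z^2/(2V+2Mz))$. Hence, for $N\le k<l\le2N$,
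\[
\Big\|\sum_{\nu=k}^{l-1}\gamma^\nu\tilde\xi^\nu\Big\|\le N^{\sigma/2}\big(\eta+\sqrt{\eta(t_l-t_k)}\big)
\]
except with probability $O(\exp(-N^{\sigma/2}/C))$. Take a union bound over $k,l$ and apply Borel--Cantelli for each rational $\sigma$. The two incomplete steps of $I$ add $O(\eta)$, and the terms $\hat\xi^\nu$ add at most $e(I)$. This proves~\eqref{eq:noise}.
\end{proof}

\subsection{Approximate Chain Rule and Averaging}
\begin{lemma}\label{lem:model}
Let $\ell\to0$ and let $\bt=\bt_N$ be bounded (or arbitrary, under Assumption~\ref{as:bound}(b)). The triples $(x,f_i(x),g)$ with $\|x-\bt\|\le2\ell$ and $g\in\partial f_i(x)$ lie in a tame set $\Lambda_i$ of defect $O(\ell^r)$ on which $\|g\|=O(1)$.
\end{lemma}
\begin{proof}
Write $f_i=\phi_K\circ\dots\circ\phi_1$, $\bt_0=\bt$ and $\bt_k=\phi_k(\bt_{k-1})$. For a $\mathcal C^r$ layer let $P_k$ be its Taylor polynomial of degree $\lceil r\rceil-1$ at $\bt_{k-1}$. Consider vectors $v_0,\dots,v_K$ and matrices $J_1,\dots,J_K$ with $\|v_k-\bt_k\|\le C\ell$ and $\|J_k\|\le C$, such that:
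\begin{itemize}
\item for a definable layer, $v_k=\phi_k(v_{k-1})$, and each row of $J_k$ is a Clarke subgradient at $v_{k-1}$ of the corresponding component of $\phi_k$;
\item for a $\mathcal C^r$ layer, $\|v_k-P_k(v_{k-1})\|\le C\ell^r$ and $\|J_k-DP_k(v_{k-1})\|\le C\ell^{r-1}$.
\end{itemize}
Let $\Lambda_i$ consist of all $(v_0,v_K,g)$ where $g^T$ is a convex combination of $m+1$ products $J_K\cdots J_1$ admissible for the same $v_0,\dots,v_K$. This set is tame. For large $C$ it contains the required triples, by Taylor's theorem, Clarke's chain rule~\cite[Theorem 2.3.9]{clarke} and Carath\'eodory's theorem.

Along a tame curve choose tame witnesses. For each of the products,
\[
v_K'-J_K\cdots J_1v_0'=\sum_kJ_K\cdots J_{k+1}\,(v_k'-J_kv_{k-1}').
\]
If $h$ is definable and locally Lipschitz and $v$ is absolutely continuous, then almost everywhere $(h\circ v)'=p\cdot v'$ for all $p\in\partial h(v)$~\cite[Theorem 5.8]{ddkl}. So definable layers contribute zero. For the other layers,
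\[
v_k'-J_kv_{k-1}'=(v_k-P_k(v_{k-1}))'+(DP_k(v_{k-1})-J_k)(v_{k-1}-\bt_{k-1})',
\]
and the norm of this has integral $O(\ell^r)$ by~\eqref{eq:var}.
\end{proof}

For $\alpha>0$, let $\Lambda^\alpha$ be the set of triples $(x,u,\sum_{j=1}^{m+2}\lambda_jg_j)$, where the $\lambda_j$ are convex weights, $(x_j,u_j,g_j)\in\Lambda$, and
\begin{equation}\label{eq:enl}
\Big(1+\sum_k\lambda_k\|g_k\|\Big)\|x_j-x\|+|u_j-u|\le\alpha\quad\text{for all }j.
\end{equation}
Allowing longer sums or integral averages gives the same set, by Carath\'eodory's theorem applied to $(g,\|g\|)\in\R^{m+1}$.

\begin{lemma}\label{lem:enl}
Suppose $\Lambda$ is tame, has defect $O(\zeta)$, and $\|g\|\le B$ on $\Lambda$, where $B=B_N\ge2$. Then $\Lambda^\alpha$ is tame, obeys the same bound on $g$, and has defect $O(\zeta+\alpha\log B)$.
\end{lemma}
\begin{proof}
Only the defect needs proof. With tame witnesses along a tame curve,
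\[
u'-g\cdot x'=\sum_j\lambda_j\big[(u_j'-g_j\cdot x_j')+(u-u_j)'+g_j\cdot(x_j-x)'\big].
\]
The first two terms contribute $O(\zeta)$ and $O(\alpha)$. If $\phi$ is a component of $x_j-x$, then $|\phi|\le\alpha$ and $\lambda_j\|g_j\|\le\min\{B,\alpha/|\phi|\}$. On each of the $O(1)$ intervals where $\phi$ is $C^1$ and monotone, its contribution is at most
\[
\int_{-\alpha}^{\alpha}\min\{B,\alpha/|v|\}\,dv=2\alpha(1+\log B).\qedhere
\]
\end{proof}

The next lemma turns a small defect into an estimate on chords. In it, $z=(x,u)$ and $z_1=(x_1,u_1)$ are points of $\R^m\times\R$.

\begin{lemma}\label{lem:chord}
Let $Y\subset\R^{m+1}$ be tame of dimension at most $d$, and let $\Gamma$ be tame with defect $O(\alpha^2)$. Then $Y$ is covered by $O(1)$ sets, called sheets, and a tame set $Y^-$ of dimension less than $d$ (empty if $d=0$), such that the following holds for some $C$. Suppose that $z,z_1$ lie in one sheet, that
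\[
\dist(z,Y^-)\ge C(\alpha+\|z_1-z\|),
\]
and that $g$ satisfies $(\tilde x,\tilde u,g)\in\Gamma$ whenever $\|\tilde x-x\|\le C\|x_1-x\|$ and $|\tilde u-u|\le C\|z_1-z\|$. Then
\[
|u_1-u-g\cdot(x_1-x)|\le C\alpha\|z_1-z\|.
\]
\end{lemma}
\begin{proof}
If $d=0$, take the points of $Y$ as sheets. Otherwise we use a standard decomposition into graphs of bounded slope, as in~\cite{kurdyka}. Split the $d$-dimensional $C^1$ cells of $Y$ according to the coordinate $d$-plane onto which the tangent space projects with the largest Jacobian. Decompose each part into cells with these coordinates listed first. Up to a set of dimension less than $d$, this expresses $Y$ as a union of $O(1)$ graphs $\Phi(U)$. Here $U\subset\R^d$ is open, $\Phi=(\Phi_x,\Phi_u)$ is $C^1$, and the parameter $p$ consists of $d$ of the coordinates of $\Phi(p)$. By Cramer's rule the entries of $D\Phi$ have modulus at most one.

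Let $U_j$ be the set of $p\in U$ for which some $g$ satisfies $(\Phi(p),g)\in\Gamma$ and $|\partial_j\Phi_u(p)-g\cdot\partial_j\Phi_x(p)|>\alpha$. Segments in $U_j$ parallel to the $j$th axis have length $O(\alpha)$, uniformly. Indeed, a tame choice of $g$ along a segment of length $L$ gives a curve in $\Gamma$ whose defect integral is at least $\alpha L$.

Subdivide further, again discarding cells of lower dimension, so that each $U$ is contained in or disjoint from each $U_j$, and each entry of $D\Phi$ has constant sign on $U$. The sheets are the resulting sets $S=\Phi(U)$. Let $Y^-$ be the union of all discarded sets and all frontiers $\overline S\setminus S$.

Let $z=\Phi(p)$ and $z_1=\Phi(p_1)$. Along the segment from $p$ to a nearest boundary point of $U$, the map $\Phi$ is Lipschitz and tends to a point of $\overline S\setminus S$. So $U$ contains a ball about $p$ whose radius is a fixed multiple of $\dist(z,Y^-)$. For large $C$ this ball contains $p_1$ and is too large to lie in any $U_j$. Hence $U$ is disjoint from every $U_j$.

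Join $p$ to $p_1$ inside the ball by two segments. The first changes the parameters that are coordinates of $x$. The second changes $u$, if $u$ is a parameter. The image path has length $O(\|z_1-z\|)$. On the first segment, $\Phi_x$ stays within $O(\|x_1-x\|)$ of $x$. On the second, each coordinate of $\Phi_x$ is monotone and ends at its value in $x_1$, so the same bound holds. Thus $(\Phi,g)\in\Gamma$ along the path, and therefore $|\partial_j\Phi_u-g\cdot\partial_j\Phi_x|\le\alpha$ there for every $j$. Integrating along the path finishes the proof.
\end{proof}

\subsection{Convergence}
A \emph{$\zeta$-trajectory in $\Lambda$} is a triple of functions on an interval, with $x,u$ continuous and $g$ bounded and measurable, such that $(x,u,g)(t)\in\Lambda$ almost everywhere and
\begin{equation}\label{eq:traj}
\big\|\Delta_Ix+|I|g_I\big\|\le\sqrt{\zeta|I|}\quad\text{for every subinterval }I.
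\end{equation}
Trajectories are not assumed tame. Define
\[
\mathcal E(I)=\Delta_Iu+\frac{\|\Delta_Ix\|^2}{4|I|}.
\]
By the Cauchy--Schwarz inequality, $\|\Delta_Ix\|^2/|I|$ is subadditive under partitions of $I$. We first show that a H\"older bound on $\mathcal E$ improves itself.

\begin{lemma}\label{lem:core}
Fix $\kappa\in(0,\frac12)$ and $Q>0$, and let $\mu\to0$. Let $(x,u,g)$ be a $\mu$-trajectory on $[0,1]$ in a tame set $\Lambda$ of defect $O(\mu)$. Suppose that $\|g\|\le\mu^{-Q}$, that $u(1)\ge u(0)-1$, and that $\mathcal E(I)\le|I|^\kappa$ for all $I$. Then
\[
u(1)-u(0)+\tfrac12\|x(1)-x(0)\|^2\le o(1).
\]
\end{lemma}
\begin{proof}
We may assume $\|g\|\le\mu^{-Q}$ on all of $\Lambda$.

\emph{Step 1: small intervals.} For $\delta\le1$, call $I$ \emph{$\delta$-small} if $|I|\le\delta$ and the oscillation of $u$ on $I$ is at most $3\delta^\kappa$. The hypotheses give $-2\le u(t)-u(0)\le1$, so $[0,1]$ is $1$-small. For a $\delta$-small $I$, the bound on $\mathcal E$ and~\eqref{eq:traj} give
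\begin{equation}\label{eq:small}
\operatorname{diam}x(I)\le4\sqrt{\delta^\kappa|I|},\qquad \|g_I\|\le5\sqrt{\delta^\kappa/|I|},
\end{equation}
the second provided that $\delta\ge\mu$.

If $\delta'\le\delta$, a $\delta$-small interval splits into $O(\delta/\delta')$ intervals that are $\delta'$-small. To see this, cut it into $\lceil\delta/\delta'\rceil$ equal parts. Cut each part again whenever $u$ first falls $\delta'^\kappa$ below its value at the preceding cut. Since $u$ rises by at most $\delta'^\kappa$ within a part, all resulting intervals are $\delta'$-small. Summing the increments of $u$ shows that the number $J$ of additional cuts obeys $J\delta'^\kappa\le3\delta^\kappa+\lceil\delta/\delta'\rceil\delta'^\kappa$.

\emph{Step 2: averaged subgradients have small defect.} Let $\delta\ge\mu$ be a fixed positive power of $\mu$. We construct a tame set $\Gamma_\delta$ of defect $O(\delta^{\kappa/2})$ such that, for every $\delta$-small $I=[s,t]$,
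\begin{equation}\label{eq:box}
(1+\|g_I\|)\|\tilde x-x(s)\|+|\tilde u-u(s)|\le\delta^{3\kappa/4}
\ \Longrightarrow\ (\tilde x,\tilde u,g_I)\in\Gamma_\delta .
\end{equation}
Put $\delta^{(j)}=\delta^{1+j\kappa/2}$ and $\alpha=C\delta^{3\kappa/4}$ with $C$ large. Fix $L$, independent of $N$, with $\mu^{-Q}\sqrt{\delta^{(L)}}\le\delta$. Set $\Lambda_{L+1}=\Lambda$ and $\Lambda_j=(\Lambda_{j+1})^\alpha$ for $j=L,\dots,0$. We claim that $(x(s),u(s),g_I)\in\Lambda_j$ whenever $I=[s,t]$ is $\delta^{(j)}$-small.

For $j=L$, average over the times in $I$. Condition~\eqref{eq:enl} holds by the choice of $L$ and the first bound in~\eqref{eq:small}. For $j<L$, split $I$ into $J=O(\delta^{-\kappa/2})$ intervals $I_k$ that are $\delta^{(j+1)}$-small. Average their triples, which lie in $\Lambda_{j+1}$, with weights $\lambda_k=|I_k|/|I|$. All these intervals are $\delta$-small, so~\eqref{eq:small} and Cauchy--Schwarz give
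\[
\sum_k\lambda_k\|g_{I_k}\|\le5\sqrt{\delta^\kappa J/|I|}.
\]
The length $|I|$ cancels on multiplying by $\operatorname{diam}x(I)$. The left side of~\eqref{eq:enl} is therefore $O(\delta^\kappa\sqrt J)\le\alpha$, which proves the claim.

Now $\Gamma_\delta=(\Lambda_0)^\alpha$ satisfies~\eqref{eq:box}. By $L+2$ applications of Lemma~\ref{lem:enl}, its defect is $O(\mu+\delta^{3\kappa/4}\log(1/\mu))=O(\delta^{\kappa/2})$.

\emph{Step 3: a partition into chords.} For $0\le d\le m+1$ define scales by
\[
\delta_{m+1}=\mu^{1/2},\qquad \delta_{d-1}=\delta_d^{\kappa^2/24},\qquad \rho_d=\delta_d^{3/\kappa},
\]
so that $\rho_{d-1}=\delta_d^{\kappa/8}$. Start from $Y_{m+1}=\R^{m+1}$. For $d=m+1,\dots,0$, apply Lemma~\ref{lem:chord} to $Y_d$ and $\Gamma_{\delta_d}$ with $\alpha=\delta_d^{\kappa/4}$, and put $Y_{d-1}=Y_d^-$. Then $Y_{-1}=\emptyset$.

Write $z(t)=(x(t),u(t))$. Call an interval \emph{$d$-clear} if $\dist(z(t),Y_{d-1})\ge\rho_{d-1}$ throughout it; $[0,1]$ is $0$-clear. A \emph{chord of level $d$} is a $d$-clear, $\delta_d$-small interval $[s,t]$ such that $z(s)$ and $z(t)$ are within $\rho_d$ of the same sheet of $Y_d$. We partition $[0,1]$ into chords, with $O(1/\delta_d)$ of level $d$.

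Suppose that $O(1/\delta_d)$ intervals remain, all $d$-clear. Intersect them with a partition of $[0,1]$ into $O(1/\delta_d)$ intervals that are $\delta_d$-small. Then treat the sheets of $Y_d$ one at a time. From each current interval, remove the part between the first and last times at which $z$ is within $\rho_d$ of the sheet, if there are such times. Discard intervals of length zero. Each removed part is a chord of level $d$ and leaves at most two intervals.

There are $O(1)$ sheets, so this produces $O(1/\delta_d)$ chords and remaining intervals. On the latter, $z$ is at distance at least $\rho_d$ from every sheet and from $Y_{d-1}$, hence from $Y_d$. They are thus $(d+1)$-clear. Nothing remains after level $m+1$, since $Y_{m+1}$ is the whole space.

\emph{Step 4: the estimate on a chord.} Let $I=[s,t]$ be a chord of level $d$. Write $\delta=\delta_d$, $\rho=\rho_d$, $\tau=|I|$ and $\Delta=\Delta_I$. Call $I$ short if $\tau<\delta^{2/\kappa}$. In that case $\Delta u\le\delta^2$ and $\|\Delta x\|\le4\delta^2$.

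Otherwise choose $z,z_1$ in the sheet within $2\rho$ of $z(s),z(t)$. Since $\rho\le\sqrt{\delta^\kappa\tau}$, the $x$-components of $z$ and $z_1$ are within $O(\sqrt{\delta^\kappa\tau})$ of $x(s)$. Also $\|z_1-z\|=O(\delta^\kappa)$. By~\eqref{eq:small}, the left side of~\eqref{eq:box} is $O(\delta^\kappa)$ at all points $(\tilde x,\tilde u)$ considered in Lemma~\ref{lem:chord}. Moreover $\dist(z,Y_{d-1})\ge\delta^{\kappa/8}-2\rho$. For large $N$ that lemma therefore applies with $g=g_I$. Since $(1+\|g_I\|)\rho=O(\delta^2)$, it gives
\[
\Delta u\le g_I\cdot\Delta x+C\delta^{\kappa/4}(\|\Delta x\|+|\Delta u|)+O(\delta^2).
\]
By~\eqref{eq:traj}, $g_I\cdot\Delta x\le-\|\Delta x\|^2/\tau+\|\Delta x\|\sqrt{\mu/\tau}$. Young's inequality and $\mu\le\delta^2$ yield
\[
\Delta u-C\delta^{\kappa/4}|\Delta u|\le-\frac{3\|\Delta x\|^2}{4\tau}+O(\delta^{\kappa/2}\tau+\delta^2).
\]
The left side is $\Delta u$ times a factor in $[\frac12,\frac32]$. Hence
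\[
\Delta u+\frac{\|\Delta x\|^2}{2\tau}\le O(\delta^{\kappa/2}\tau+\delta^2).
\]

These errors sum to $o(1)$ over all chords that are not short. If $v$ is the sum of their displacements, then $\|v\|^2\le\sum\|\Delta x\|^2/\tau$. The short chords add at most $o(1)$ to the increment of $u$, and they show that $v=x(1)-x(0)+o(1)$. As $\|x(1)-x(0)\|\le4$, the lemma follows.
\end{proof}

\begin{theorem}\label{th:energy}
Fix $Q\ge1$ and $\sigma\in(0,1)$, and let $\zeta\to0$. Let $(x,u,g)$ be a $\zeta$-trajectory in a tame set of defect $O(\zeta)$. Suppose that its duration, $\|g\|$, and the Lipschitz constants of $x$ and $u$ are at most $\zeta^{-Q}$. Then for all large $N$, every subinterval satisfies $\mathcal E(I)\le\zeta^{1-\sigma}$.
\end{theorem}
\begin{proof}
Suppose this fails along a subsequence. Let $\kappa=\sigma/(10Q+6)$ and $A=\sup_I\mathcal E(I)/|I|^\kappa$. Then $A\ge\zeta^{1-\sigma+Q\kappa}\ge\zeta$. Since $\mathcal E(I)\le2\zeta^{-2Q}|I|$, the supremum is attained at some $I$, and $|I|\ge\zeta^{4Q+3}$ for large $N$. Thus
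\[
H:=\mathcal E(I)=A|I|^\kappa\ge\zeta^{1-\sigma/2}.
\]

Cut $I$ whenever $u$ first falls $H$ below its value at the preceding cut. We obtain $I_1,\dots,I_J$ with $\Delta_{I_j}u=-H$ for $j<J$ and $\Delta_{I_J}u\ge-H$. On $I_j$, divide time by $|I_j|$, $u$ by $H$, $x$ by $\sqrt{H|I_j|}$, and $g$ by $\sqrt{H/|I_j|}$. The rescaled set is tame and its defect is divided by $H$. With $\mu=\zeta^{\sigma/2}\ge\zeta/H$, we get a $\mu$-trajectory on a unit interval, on which $\|g\|$ is bounded by a fixed power of $1/\mu$. The maximality of $I$ gives the H\"older bound on $\mathcal E$ required by Lemma~\ref{lem:core}.

Apply that lemma to the worst piece for each $N$. It gives $\omega=\omega_N\to0$, $\omega\ge0$, with
\[
\Delta_{I_j}u+\frac{\|\Delta_{I_j}x\|^2}{2|I_j|}\le\omega H\quad\text{for all }j.
\]
Consequently
\[
\Delta_Iu+\frac{\|\Delta_Ix\|^2}{2|I|}\le\omega JH,\qquad \Delta_Iu\le-(J-1)H+\omega H.
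\]
Averaging the two gives $H\le-(J-1)H/2+\omega JH$, that is, $(J+1)/2\le\omega J$. This is false once $\omega\le\frac12$.
\end{proof}

We return to Algorithm~\ref{alg}.

\begin{theorem}\label{th:descent}
Almost surely, for every $\sigma>0$ and all large $N$, every $I\subset B_N$ and every $\lambda\in[N^\sigma\eta^{1-1/r},\frac12]$ satisfy
\begin{equation}\label{eq:descent}
\Delta_IF(\xb)+\lambda\|\Delta_I\xb\|\le4\lambda^2|I|+N^\sigma\big(\eta+e(I)\big).
\end{equation}
\end{theorem}
\begin{proof}
Fix a run on which Lemma~\ref{lem:cons} holds. Put $\ell=\eta^{1/r}$, and call $I$ \emph{quiet} if $e(I)\le\eta$. We first show that for large $N$, if $I=[s,t]$ is quiet and $\xb$ stays within $\ell$ of $\xb(s)$ on $I$, then
\begin{equation}\label{eq:local}
\Delta_IF(\xb)+2\lambda\|\Delta_I\xb\|\le4\lambda^2|I|+N^{\sigma/2}\eta\qquad(0\le\lambda\le\tfrac12).
\end{equation}
It suffices to prove this along an arbitrary sequence of such intervals.

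Let $\eta_1=N^{\sigma'}\eta$ with $\sigma'>0$ small, and let $w(t')=\xb(t')+\int_s^{t'}\bar g$ on $I$. By~\eqref{eq:noise}, the increments of $w$ over a time $\tau$ are at most $\eta_1+\sqrt{\eta_1\tau}$. Extend $w$ as a constant after $t$, and let $\tilde w(t')$ be its average over $[t',t'+\eta_1]$. Then $\|\tilde w-w\|\le2\eta_1$, and the increments of $\tilde w$ are at most
\[
\min\{2\tau,\ \eta_1+\sqrt{\eta_1\tau}\}\le2\sqrt{\eta_1\tau}.
\]
Set $x=\xb+\tilde w-w$ and $u=F(x)$. Both are $O(1)$-Lipschitz, and $(x,u,\bar g)$ satisfies~\eqref{eq:traj} with $\zeta=4\eta_1$.

Take $\Lambda_i$ from Lemma~\ref{lem:model} with center $\xb(s)$. Let $\Lambda$ consist of all $(x,u,\frac1n\sum_ig_i)$ for which there are $(x_i,u_i,g_i)\in\Lambda_i$ with $\|x_i-x\|\le C\eta_1$ and $|u-\frac1n\sum_iu_i|\le C\eta_1$. By~\eqref{eq:cons}, our trajectory lies in $\Lambda$, with the agents' estimates as the $x_i$. Along a tame curve in $\Lambda$,
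\[
u'-g\cdot x'=\Big(u-\frac1n\sum_iu_i\Big)'+\frac1n\sum_i\big[(u_i'-g_i\cdot x_i')+g_i\cdot(x_i-x)'\big].
\]
So $\Lambda$ has defect $O(\eta_1)$ by~\eqref{eq:var}, and Theorem~\ref{th:energy} gives $\mathcal E(I)\le(4\eta_1)^{1-\sigma'}$. Now use $\|\Delta_Ix\|^2/(4|I|)\ge2\lambda\|\Delta_Ix\|-4\lambda^2|I|$, and replace $x$ by $\xb$ at a cost $O(\eta_1)$. For small $\sigma'$ this proves~\eqref{eq:local}.

Next let $I$ be any quiet interval. Cut it whenever $\xb$ first reaches distance $\ell$ from its position at the preceding cut. On each piece except the last, $\lambda\|\Delta\xb\|=\lambda\ell\ge N^\sigma\eta$, which absorbs the error in~\eqref{eq:local}. Summing gives~\eqref{eq:descent} with the single error term $N^{\sigma/2}\eta$.

Finally let $I$ be arbitrary. Add the numbers $e^\nu$ in order. Whenever the running sum exceeds $\eta$, set the current step aside and restart the sum. This splits $I$ into at most $1+e(I)/\eta$ quiet intervals and at most $e(I)/\eta$ steps or parts of steps. By~\eqref{eq:cons}, each of the latter contributes $O(\eta+e^\nu)$ to the left side of~\eqref{eq:descent}. That side is subadditive, so the total error is at most $N^{\sigma/2}(\eta+e(I))+O(e(I))$.
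\end{proof}

\subsection{Properties of Limit Points}
\begin{theorem}\label{th:main}
Under Assumptions~\ref{as:net}--\ref{as:bound}, the following hold almost surely for every agent $i$.
\begin{enumerate}
\item $\|\bx^\nu_{(i)}-\xb^\nu\|\to0$, and $F(\bx^\nu_{(i)})$ converges to a finite limit common to all agents.
\item Every limit point of $\bx^\nu_{(i)}$ is stationary. If the $f_i$ are Clarke regular, it is Clarke critical for $F$.
\item Suppose also that $a<1$ and $\inf_\nu\nu^a\gamma^\nu>0$. Put
\[
\vartheta=a-(1-a)\Big(\frac12+\frac1{q-1}\Big)>0.
\]
For every $\sigma>0$, the point $\bx^\nu_{(i)}$ is $(\nu^{-\vartheta+\sigma},\nu^{-(1-a)/2+\sigma})$-stationary for all $\nu$ in a set of natural density one.
\end{enumerate}
\end{theorem}
\begin{proof}
1) Consensus follows from~\eqref{eq:e} and~\eqref{eq:cons}. Take $\lambda=N^\sigma\eta^{1-1/r}$ in~\eqref{eq:descent}. The right side is
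\[
O\big(N^{2\sigma+1-a-b(2-2/r)}+N^{\sigma-b}+N^{\sigma-\sigma_0}\big).
\]
By~\eqref{eq:b}, all three exponents are negative for small $\sigma$, so the bound is summable over powers of two. Hence $\sup_{t\ge s}[F(\xb(t))-F(\xb(s))]\to0$ as $s\to\infty$. Since $F(\xb(t))$ is bounded below, it converges. Consensus transfers the limit to the agents.

2) Fix $\lambda\in(0,\frac12]$. Let $I\subset[s,s+1]$, and sum~\eqref{eq:descent} over its intersections with the blocks. By part 1, $\lambda\|\Delta_I\xb\|\le4\lambda^2+o(1)$ as $s\to\infty$, uniformly in $I$. Since $\lambda$ is arbitrary, $\operatorname{diam}\xb([s,s+1])\to0$. Summing~\eqref{eq:noise} in the same way then gives $\bar g_{[s,s+1]}\to0$.

Suppose $\xb(s_k)\to\bt$ with $s_k\to\infty$. All estimates used during $[s_k,s_k+1]$ converge uniformly to $\bt$. Each $\partial f_i$ is upper semicontinuous with compact convex values, so the distance from $\bar g_{[s_k,s_k+1]}$ to $\frac1n\sum_i\partial f_i(\bt)$ tends to zero. Thus $\bt$ is stationary.

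3) By~\eqref{eq:b}, $\lambda=N^{-(1-a)/2}$ is admissible in~\eqref{eq:descent} for small $\sigma$. Divide $B_N$ into $\lceil1/\eta\rceil$ windows of equal length $\tau$. This length is of exact order $\eta/\lambda^2$, and the number of steps in each window is of exact order $N^{1-b}$.

For a window $I=[s,t]$, let $D_I=\max_{t'\in I}\|\xb(t')-\xb(s)\|$. Applying~\eqref{eq:descent} on both sides of a maximizer gives
\[
\Delta_IF(\xb)+\lambda D_I\le4\lambda^2\tau+2N^\sigma(\eta+e(I)).
\]
We have $\sum_Ie(I)=O(1)$, so summation yields $\sum_ID_I=O(N^\sigma/\lambda)$. Hence all but a fraction $O(N^{-\sigma})$ of the windows satisfy
\[
D_I\le N^{2\sigma}\eta/\lambda,\qquad e(I)\le N^\sigma\eta.
\]
In such a window, \eqref{eq:noise} gives $\|\bar g_I\|=O(N^{2\sigma}\lambda)$. By~\eqref{eq:cons}, the estimates used in it lie within $O(N^{2\sigma}\eta/\lambda)$ of each other. Each of them is therefore $(O(N^{2\sigma}\eta/\lambda),O(N^{2\sigma}\lambda))$-stationary. Now $\eta/\lambda=N^{-b+(1-a)/2}$. Take $\sigma$ small and $b$ close to its upper bound in~\eqref{eq:b}, using a large finite $q$ if the noise is bounded. Countably many choices of these parameters suffice.
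\end{proof}

Under Assumption~\ref{as:bound}(b), part 1 shows that the iterates are bounded whenever $F$ is coercive. For bounded noise, $a^*=r/(3r-2)$ and $\vartheta=(3a-1)/2$, so $\vartheta+3(1-a)/2=1$. This is the relation $\nu=(\delta^{-1}\varepsilon^{-3})^{1+o(1)}$ stated in the introduction. Unlike those of~\cite{cmo,wan}, our bound is asymptotic, and the time from which it holds depends on the problem.

\section{Sharpness of the Threshold}
\begin{theorem}\label{th:sharp}
Let $r>1$, $q\in(1,\infty]$, $0<a<a^*(r,q)$, $\gamma^\nu=\nu^{-a}$ and $m\ge\lfloor r\rfloor+4$. For every network satisfying Assumption~\ref{as:net}, there are objectives and an oracle satisfying Assumptions~\ref{as:noise} and~\ref{as:f}, and a starting point, with the following property. With probability at least $\frac12$, the iterates are bounded, $F(\xb^\nu)$ does not converge, and some limit point is not stationary.
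\end{theorem}
\begin{proof}
Give all agents the same function $f$, starting point and oracle output. Their estimates then coincide, so we may take $n=1$. Let $d=\lfloor r\rfloor+1$. The variables are $X=(x,z)\in\R^d\times\R$ and two scalars $p,y$; any further coordinates are unused. Noise acts only on $y$. Its jumps select weak periodic potentials, which carry $X$ uphill along an arc of critical points.

\emph{Exponents.} Put $\omega=2-2/r$. If $q<\infty$, choose $b\in(0,a)$ with
\begin{equation}\label{eq:bb}
(q-1)(a-b)<b\omega<1-a .
\end{equation}
This is possible: the first two expressions agree at $b_0=a(q-1)/(q-1+\omega)$, and $b_0\omega<1-a$ is equivalent to $a<a^*$. If $q=\infty$, take $b=a$ and read multiples of $a-b$ as zero; then~\eqref{eq:bb} again holds. Choose $r'\in(r,d)$ with
\begin{equation}\label{eq:rr}
b\omega+b(r'/r-1)<1-a .
\end{equation}

\emph{The arc.} Since $1<r'<d$, there is $\psi:[0,1]\to\R^d$ with $\|\psi(s)-\psi(t)\|$ bounded above and below by positive multiples of $|s-t|^{1/r'}$~\cite[Section 4]{assouad}. Prescribe the value $t$ and zero derivatives at $\psi(t)$. Because $|s-t|\le C\|\psi(s)-\psi(t)\|^{r'}$, Whitney's theorem~\cite[Ch.~VI, Theorem 4]{stein} extends these data to a $\mathcal C^{r'}$ function $G_0$. Thus $G_0(\psi(t))=t$, and $\|\nabla G_0\|=O(\ell^{r'-1})$ within distance $O(\ell)$ of the arc. Let $\chi$ be smooth and nondecreasing, equal to $0$ up to $\frac13$ and to $1$ from $\frac23$ on, with $\chi'(\frac12)>0$. Set $G(X)=\chi(G_0(x))\chi(z)$.

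\emph{The function.} Fix an even $L\ge4$ with $(1-a)/(L-2)<b/r$. Define $p_1=\frac12$ and $p_{\nu+1}=p_\nu-\gamma^\nu p_\nu^{L-1}$. The increments of $p_\nu^{2-L}$ are of exact order $\gamma^\nu$, so $p_\nu$ is of exact order $\nu^{-(1-a)/(L-2)}$.

Take integers $N_k$ with $N_1$ large, and put $\eta_k=N_k^{-b}$ and $\ell_k=\eta_k^{1/r}$. Let $\varphi_k:\R\to[0,1]$ be smooth, equal to one near $[p_{2N_k},p_{N_k}]$ and zero at distance $\ell_k$ or more from it, with $j$th derivative $O(\ell_k^{-j})$. Since $\ell_k=o(p_{2N_k})$, the supports are disjoint if $N_k$ grows fast enough. Let $s_1,\dots,s_J$ list the functions $\pm\sin X_i$ and $\pm\cos X_i$, and let $K=4J+4$. Define
\[
H(p)=\sum_k\eta_k\varphi_k(p),\qquad A_j(X,p)=\sum_k\eta_k\varphi_k(p)s_j(X/\ell_k),\qquad T_j=\big(2H-|y-4jH|\big)_+,
\]
\[
f=G(X)+\frac{p^L}{L}+\big(|y|-KH\big)_++\sum_{j=1}^J\max\{-T_j,\min\{A_j,T_j\}\}.
\]
The derivatives of order $l$ of the $k$th terms of $H$ and $A_j$ are $O(\ell_k^{r-l})$. These terms thus have uniformly bounded $\mathcal C^r$ norms and disjoint supports, so $H$ and $A_j$ are $\mathcal C^r$. Hence $f$ is a piecewise linear function of a $\mathcal C^r$ map.

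Stage $k$ takes place during $N_k\le\nu<2N_k$. Drop the index $k$, so that $H=\eta$ near $p_\nu$. Only three kinds of position of $y$ will occur:
\begin{itemize}
\item $y=0$, near which $f=G+p^L/L$;
\item \emph{slot $j$}, namely $y=4j\eta$, near which $f=G+p^L/L+\eta s_j(X/\ell)$;
\item $|y|>(K-2)\eta$, where $f=G+p^L/L+(|y|-K\eta)_+$.
\end{itemize}
Between stages, $y=0$ and there is no noise. The gradient of $G+p^L/L$ is a Clarke subgradient of $f$ whenever $y=0$. This is clear where $H>0$, and on the closure of that set by closedness of $\partial f$; elsewhere $f=G+p^L/L+|y|$ locally. The oracle uses this subgradient at $y=0$ and at $|y|=K\eta$. We start from $X=(\psi(0),0)$, $p=\frac12$, $y=0$. The coordinate $p$ then follows $p_\nu$ exactly.

\emph{Switches.} A switch moves $y$ to a target $y^*$, which is a slot or $0$. Let $\pi=\frac12N^{-q(a-b)}$. While $|y|\le K\eta$ and $y\ne y^*$, the noise moves $y$ to $y^*$ with probability $\pi$. It moves $y$ by $3K\eta$ in the opposite direction with probability $\pi|y^*-y|/(3K\eta)\le\pi$, and is zero otherwise. This noise has mean zero and size $O(N^{a-b})$, so Assumption~\ref{as:noise} holds.

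While $|y|>K\eta$ there is no noise. Then $|y|$ decreases by $\gamma^\nu\le\eta$ per step, and reaches $((K-1)\eta,K\eta]$ in $O(N^{a-b})=O(1/\pi)$ steps. From any state, a switch is therefore completed within $O(1/\pi)$ steps with probability bounded away from zero. For small fixed $\sigma>0$, it is completed within $N^\sigma/\pi$ steps except with probability $O(\exp(-N^\sigma/C))$. If it is not, we declare failure and turn the noise off forever.

Measure duration by the sum of the step sizes. By~\eqref{eq:bb}, a successful switch has duration
\[
O\big(N^{\sigma+(q-1)(a-b)-b}\big)=o\big(N^{b(\omega-1)}\big)=o(\ell^2/\eta).
\]
The periodic potentials have gradients at most $\eta/\ell$, so they move $X$ by $o(\ell)$ during a switch.

\emph{Moves.} Choose a coordinate $X_i$ and a direction. Since $\max\{|\sin|,|\cos|\}\ge2^{-1/2}$, one of the potentials $\eta s_j(X/\ell)$ drives $X_i$ in that direction at speed at least $\eta/(2\ell)$, as long as $X_i$ is within $\ell/5$ of its present value. A move switches to this slot and then waits, without noise, until $X_i$ has advanced by at least $\ell/10$ in total.

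Where $\|\nabla G\|=O(\ell^{r'-1})=o(\eta/\ell)$, a move has duration $O(\ell^2/\eta)$ and displaces $X$ by $\ell/10$ in the chosen direction, up to an error $o(\ell)$. In such a region, $O(1)$ moves bring $X$ within $\ell$, in each coordinate, of any point at distance $O(\ell)$.

\emph{A stage.} The stage begins in $\{z<\frac13\}$, where $G=0$. Move $X$ to $(\psi(0),0)$ and then to $(\psi(0),1)$; $G$ vanishes near this route. Next follow the arc to $(\psi(1),1)$, through $O(\ell^{-r'})$ points spaced $O(\ell)$ apart. Here $\|\nabla G\|=O(\ell^{r'-1})$.

Then make moves that decrease $z$, until $z\le\frac14$. For $x$ near $\psi(1)$ we have $G=\chi(z)$, which leaves $x$ unchanged and can only help $z$ decrease. So this takes $O(1/\ell)$ moves, each of duration $O(\ell^2/\eta)$. Each changes $x$ by $o(\ell)$, so $x$ stays within $o(1)$ of $\psi(1)$. Finally switch to $y=0$, after which $X$ rests until the next stage.

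The total duration is $O(\ell^{-r'}\ell^2/\eta)$, which is $o(N^{1-a})$ by~\eqref{eq:rr}. The stage thus ends, or fails, before iteration $2N$. It uses polynomially many switches. For large and rapidly growing $N_k$, the probability of any failure is therefore less than $\frac12$.

If no failure occurs, the iterates are bounded and $p,y\to0$. The values of $f$ approach both $0$ and $1$ in each stage. During the descent, $z$ crosses $\frac12$ with increments tending to zero, so $(x,z,p,y)=(\psi(1),\frac12,0,0)$ is a limit point. There $\nabla_XA_j=0$ for all $j$. By Clarke's chain rule, every subgradient of $f$ at this point has $z$-component $\chi'(\frac12)\ne0$.
\end{proof}

\section{Conclusion}
For objectives built from definable and $\mathcal C^r$ layers, equation~\eqref{eq:astar} gives the critical step-size exponent of the decentralized stochastic subgradient method, for every order of smoothness and every noise moment. Above it the method converges without a Sard condition and with explicit rate exponents. Below it the noise can carry bounded iterates repeatedly through a nonstationary point.

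We have not settled the case $a=a^*$, or sharpness in dimensions below $\lfloor r\rfloor+4$. Our hypotheses also do not cover infinite maxima in general, or every square-summable step sequence. For weakly convex objectives, the Moreau envelope~\cite{dd,cgs} remains the appropriate tool in those cases.

\end{document}
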